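# Crossover Shrinks the Population Needed for Many-Objective Royal Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opris proved that NSGA-III with one-point crossover, applied with constant probability, finds the Pareto set of the royal road function $m$-$\mathrm{RR_{MO}}$ in $O(n^3)$ expected generations if the population size is at least $(4n/(5m)+1)^{m-1}$. We improve both the runtime and the population size. For the same populations and every $m\ge 6$, the expected number of generations is $O(n\log n)$. For $12\le m\le\sqrt n$, this bound persists for populations that are smaller than the largest set of mutually incomparable solutions by a factor $n^{\Omega(\sqrt m)}$. For constant $m$, the number of fitness evaluations thereby drops from $O(n^{m+2})$ to $n^{m-\sqrt{m/2}+O(1)}$, and the same holds for GSEMO. Our upper bounds allow any initial population containing a point of nonzero fitness. Among such guarantees, $O(n\log n)$ is optimal for constant $m\ge6$. The main tool is a lemma showing that, in any sufficiently large population, one round of crossover dominates most individuals outside a small set of fitness vectors.

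**Keywords:** runtime analysis, many-objective optimization, NSGA-III, crossover, population size

## 1. Introduction

Runtime guarantees for evolutionary many-objective algorithms usually depend on the size of a largest set of mutually incomparable solutions. For GSEMO, this quantity bounds the population size. For NSGA-III, it is the population size at which non-dominated solutions are known to be safe. It can be almost the square of the size of the Pareto front, and it then accounts for most of the runtime bound.

The function $m$-$\mathrm{RR_{MO}}$ of Opris [7] is such a case. It gave the first exponential separation between algorithms with and without crossover for more than two objectives. Let $S=(4n/(5m)+1)^{m-1}$. The main theorem of [7, Theorem 15] states that NSGA-III with population size $S\le\mu\le 2^{O(n^2)}$ and crossover probability $p_c$ needs
$$O\big(n^3/(1-p_c)+m^2/p_c\big)$$
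generations in expectation. Without crossover it needs $n^{\Omega(n/m)}$ generations, provided that $m=o(n/\log n)$ and $\mu=2^{o(n/m)}$. In that analysis, crossover serves to cross fitness valleys. We show that it also keeps the population from filling up with incomparable solutions.

**Our contribution:** Let $p_c\in(0,1)$ be constant. We keep the function, the algorithms and the reference points of [7], and prove the following.

- For all $m\ge6$ and all $\mu\ge S$, NSGA-III needs $O(n\log n)$ expected generations (Theorem 10).
- For $12\le m\le\sqrt n$, the same bound holds for populations smaller than the largest incomparable set by a factor $n^{\Omega(\sqrt m)}$ (Theorem 11).
- The bound for GSEMO improves correspondingly (Theorem 16).
- From a suitable initial population, NSGA-III needs $\Omega((n/m)\log n)$ generations, even for very large $\mu$ (Theorem 17).

The lower bound concerns the worst initial population. We do not prove it for random initialization.

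*Table 1. Expected runtimes for constant $m$ and $p_c$, with $\gamma=\lfloor\sqrt{m/2-2}\rfloor$. Evaluations of NSGA-III refer to the smallest admissible $\mu$.*

| Algorithm | Result | Smallest $\mu$ | Generations | Evaluations |
|---|---|---|---|---|
| NSGA-III | [7] | $\Theta(n^{m-1})$ | $O(n^3)$ | $O(n^{m+2})$ |
| NSGA-III | Theorem 10, $m\ge6$ | $\Theta(n^{m-1})$ | $O(n\log n)$ | $O(n^m\log n)$ |
| NSGA-III | Theorem 11, $m\ge12$ | $\Theta(n^{m-\gamma}\log n)$ | $O(n\log n)$ | $O(n^{m+1-\gamma}\log^2 n)$ |
| GSEMO | [7] | – | – | $O(n^{m+2})$ |
| GSEMO | Theorem 16, $m\ge8$ | – | – | $O(n^{m+3-\lfloor\sqrt{m/2}\rfloor})$ |

The new ingredients are Lemmas 8 and 12. The first shows that, outside a small set of fitness vectors, most parents are likely to be dominated by a crossover offspring. The second combines this with a parity argument to show that selection has room for many copies of every non-dominated vector.

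**Related work:** Real royal road functions are due to Jansen and Wegener [5]. Dang, Opris and Sudholt [1] carried them over to two objectives. Our division of a run into phases, the treatment of the initialization and the use of good parent pairs follow [7].

The runtime theory of NSGA-III [2] began with Wietheger and Doerr [11] and Opris, Dang, Neumann and Sudholt [10]. Guarantees in terms of the largest incomparable set were given for several algorithms in [12]. Opris [6, 8] showed that NSGA-III retains multiple copies of non-dominated vectors and that this speeds up hill climbing, much as in Witt's analysis of the $(\mu+1)$ EA [13]. Lemmas 3 and 4 below are versions of these arguments. The resulting speedups in [8] require $\mu$ to be asymptotically larger than the largest incomparable set. That paper also treats $m$-$\mathrm{RR_{MO}}$, with a stochastic population update in place of crossover. Uniform crossover on many-objective OneJumpZeroJump is analyzed in [9], and approximation with small populations in [3]. We know of no earlier improvement of the crossover bounds of [7].

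## 2. Preliminaries

We write $[d]=\{1,\dots,d\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. For a bit string $y$, the numbers of ones, leading zeros and trailing zeros are $|y|_1$, $\mathrm{LZ}(y)$ and $\mathrm{TZ}(y)$. Populations are multisets, and their members are counted with multiplicity. Throughout, $p_c\in(0,1)$ is fixed and $n$ is sufficiently large. Hidden constants depend only on $p_c$, unless $m$ is declared constant.

We maximize $f:\{0,1\}^n\to\mathbb N_0^m$. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ in every coordinate, and *dominates* $y$ if also $f(x)\ne f(y)$. Two points are *incomparable* if neither weakly dominates the other. An *antichain* is a set of mutually incomparable points.

*Mutation* flips each bit independently with probability $1/n$. It flips exactly a prescribed set of $i\ge0$ bits with probability at least $n^{-i}/4$. *One-point crossover* draws $c\in\{0,\dots,n\}$ uniformly, and takes the first $c$ bits from the first parent and the rest from the second.

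**NSGA-III.** The population $P_t$ has even size $\mu$. A generation consists of $\mu/2$ independent *trials*. A trial draws two parents independently and uniformly from $P_t$. With probability $p_c$ it creates two strings by crossover, and otherwise it copies the parents. Both strings are then mutated independently.

The union $R_t$ of $P_t$ and the offspring is sorted into non-dominated layers, the first of which is $F_t^1$. Whole layers enter $P_{t+1}$ until a critical layer fills the remaining places. For that layer, individuals are associated with reference points according to their normalized fitness, and equal fitness vectors receive the same reference point. Each free place goes to a reference point that has the fewest selected individuals among those that still have a candidate.

As in [7], we use the normalization of [10] with threshold $\varepsilon_{\rm nad}\ge f_{\max}$, where $f_{\max}$ is the largest objective value. The reference points are $\{a/p: a\in\mathbb N_0^m,\ \sum_i a_i=p\}$ with $p\ge2m^{3/2}f_{\max}$. We need only one consequence of these settings, which holds for every $\mu$.

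**Lemma 1** ([10, Lemma 3.3]). *Members of $F_t^1$ associated with the same reference point have the same fitness vector.*

**GSEMO.** The population starts with one point. Each iteration creates one offspring in the same way as the first offspring of a trial above. If no member dominates it, the offspring is added and all old members that it weakly dominates are removed.

The *runtime* of either algorithm is the time until its population contains the whole Pareto set.

### 2.1. Mathematical Tools

For $v\in f(F_t^1)$, let $c(v)$ be the number of members of $R_t$ with fitness $v$.

**Definition 2.** For an integer $h\ge1$, generation $t$ is *$h$-fair* if each $v\in f(F_t^1)$ occurs at least $\min\{c(v),h\}$ times in $P_{t+1}$.

**Lemma 3.** *Let $\Sigma_h=\sum_{v\in f(F^1_t)}\min\{c(v),h\}$.*

1. *If $\Sigma_h\le\mu$, then the generation is $h$-fair.*
2. *If $\Sigma_h\ge\mu$, then $P_{t+1}\subseteq F_t^1$ and no vector occurs more than $h$ times in $P_{t+1}$.*

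*Proof.* If $|F_t^1|<\mu$, the whole first layer survives and $\Sigma_h<\mu$. Otherwise the first layer is critical. By Lemma 1, each place then goes to a vector with the fewest places among those with unselected copies.

If some $v$ ends with fewer than $\min\{c(v),h\}$ places, no vector has received more than $h$, so $\mu<\Sigma_h$. If some vector receives $h+1$ places, every $v$ has received at least $\min\{c(v),h\}$, so $\mu>\Sigma_h$. ∎

**Lemma 4.** *Let $Y\subseteq\{0,1\}^n$ and $1\le h\le\mu$, and let the current population of NSGA-III meet $Y$. Suppose that $|P_{t+1}\cap Y|\ge\min\{|R_t\cap Y|,h\}$ holds until some stopping time. Then after $O(1+\log h)$ expected generations, either $|P_t\cap Y|\ge h$ or the stopping time has been reached.*

*Proof.* While $b=|P_t\cap Y|<h$, this number does not decrease. Let $X$ count the trials that omit crossover and whose first offspring is an unchanged copy of a parent in $Y$. Then $X$ is binomial with $\mathbb E X\ge(1-p_c)b/8$. The Paley–Zygmund inequality gives
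$$\Pr(X>\mathbb EX/2)\ge \frac{\mathbb EX}{4(1+\mathbb EX)}=\Omega(1).$$
So with constant probability, the count reaches $h$ or grows by a factor $1+(1-p_c)/16$. ∎

## 3. The Royal Road Function and the Effect of Crossover

Let $m$ be even and let $n$ be divisible by $5m/2$. Put
$$d=m/2,\qquad k=2n/(5m),\qquad s=2k+1.$$
Thus $n=5kd$ and $S=s^{m-1}$. We split $x$ into blocks $x^1,\dots,x^d$ of length $5k$.

**Definition 5** ([7]). Let
$$B=\{0^a1^{3k}0^{2k-a}:0\le a\le 2k\},\qquad A=\{0^a1^{4k}0^{k-a}:0\le a\le k\}.$$
We call $a$ the *offset* of such a block. Put $K(x)=\{j:x^j\in A\}$, and define:

- $L$: every block has at most $3k$ ones, and some block has fewer;
- $M$: every block has exactly $3k$ ones, and some block is not in $B$;
- $N$: every block is in $A\cup B$.

The function $f=m$-$\mathrm{RR_{MO}}$ is given, for $j\in[d]$, by
$$
(f_{2j-1}(x),f_{2j}(x))=\begin{cases}|x^j|_1\cdot(1,1)&x\in L,\\ (|x^j|_1+2k|K(x)|)\cdot(1,1)+(\mathrm{LZ}(x^j),\mathrm{TZ}(x^j))&x\in M\cup N,\\(0,0)&\text{otherwise.}\end{cases}
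$$

Let $N_\ell=\{x\in N:|K(x)|=\ell\}$ and $Z=M\cup N_0$. We divide the search space into *stages*. Stage $-2$ consists of the points of fitness zero, stage $-1$ is $L\setminus\{0^n\}$, stage $0$ is $Z$, and stage $\ell\in[d]$ is $N_\ell$. The stage of a population is the highest stage of its members.

Let $D=\{(a,b)\in\mathbb N_0^2:a+b\le2k\}$ and $q=|D|=s(k+1)$. Finally, put
$$U=sq^{d-1}\le S,\qquad V=\begin{cases}s&d=1,\\(3k+2)^d&d\ge2.\end{cases}$$
The first three parts of the next lemma are essentially contained in [7].

**Lemma 6.**

1. *Every point dominates all points of lower stages.*
2. *On each $N_\ell$, the function $f$ is injective and the sum of the objectives is constant. This sum is $8kd$ on $N_0$ and is smaller on $L\cup M$. The Pareto set is $N_d$.*
3. *Every point of $L\cup M$ is dominated by a point of $L\cup Z$ at Hamming distance at most two. Every point of $M$ is dominated by a point of $N_0$.*
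4. *Antichains in $Z$ have size at most $U$. Antichains in $N_0$, or in a stage other than $0$, have size at most $V$.*
5. *Some antichain in $Z$ has size at least $U/m$.*

*Proof.* (1) On $L$, all objectives are at most $3k$, and not all equal $3k$. In stage $\ell\ge0$, all objectives lie in $[2k\ell+3k,\,2k\ell+5k]$, and not all equal the upper limit.

(2) On $N_\ell$, the value $f_{2j-1}+f_{2j}-4k\ell$ is $9k$ if $x^j\in A$ and $8k$ if $x^j\in B$. The value $f_{2j-1}$ then determines the offset. A block with $3k$ ones that is not in $B$ contributes less than $8k$. The remaining claims follow from (1).

(3) In $L$, add a one to a block with fewer than $3k$ ones. In $M$, take a block outside $B$, and exchange its first one with a zero lying between two ones. This increases LZ and preserves TZ. Repeating this operation leads to $N_0$.

(4) For $x\in Z$, we have $u(x):=f(x)-(3k,\dots,3k)\in D^d$. Incomparable points differ in their first $m-1$ objectives, which gives the bound $U$. Similarly, antichains in $L$ have size at most $(3k+1)^{d-1}$. Finally, $|N_\ell|\le V$.

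(5) All $q^d$ vectors of $D^d$ occur as $u(x)$. At least $q^d/(2kd+1)\ge U/m$ of them have the same coordinate sum. ∎

The first layer of $R_t$ lies in the highest stage present, and at least one of its members survives. Hence the stage of the population never decreases.

Only stage $0$ can have antichains larger than $V$. We now show that crossover breaks them up.

**Definition 7.** A pair $(E,\Lambda)$ is a *thinning pair* if, for every nonempty population $P$, the members of $P\cap Z$ can be divided into three parts:

- at most $|P|/10$ *ignored* members;
- *exposed* members, each of which is dominated with probability at least $1/\Lambda$ by the result of crossover and mutation on two independent uniform parents from $P$;
- a *core*, in which every antichain has size at most $E$.

Increasing $E$ or $\Lambda$ preserves this property.

**Lemma 8.** *Let $g_i,w_i$, for $i\in[r]$, be positive integers with $\sum_i g_i\le d-1$ and $\delta_i:=2g_iw_i/(k+1)\le1$. Put $\Delta_i=\delta_1\cdots\delta_i$ and $\Delta_0=1$. Then*
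$$E=\Delta_rU,\qquad \Lambda=22000\,d^4\,U\max_{i\in[r]}\frac{2^{g_i}\Delta_{i-1}}{w_i^{2g_i-1}}$$
*form a thinning pair.*

*Proof.* Let $G_i=g_1+\dots+g_i$. *Segment $i$* consists of the blocks $G_{i-1}+1,\dots,G_i$. The *$i$-prefix* of $x\in Z$ consists of the first $2G_i$ coordinates of $u(x)$. We construct multisets
$$P\cap Z=X_0\supseteq X_1\supseteq\dots\supseteq X_r$$
such that the members of $X_i$ have at most $\Delta_iq^{G_i}$ distinct $i$-prefixes, and every member of $X_{i-1}\setminus X_i$ is ignored or exposed. The prefix bound is trivial for $i=0$. Consider round $i\ge1$, and write $g=g_i$ and $w=w_i$.

**Two partitions of $X_{i-1}$.** For $y\in D^g$, form the vector $\lfloor y/w\rfloor$ coordinatewise. Its smallest coordinate is the *height* of $y$. Subtracting the height from every coordinate of $\lfloor y/w\rfloor$ gives the *track* of $y$. If $y'$ has the same track as $y$ and greater height, then $y'$ exceeds $y$ in every coordinate.

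Every track has a zero coordinate. Since $2gw\le s$ and $s^2\le2q$, the number of tracks is at most
$$2g\lceil s/w\rceil^{2g-1}\le 2eg(s/w)^{2g-1}\le\frac{2eg(2q)^g}{s\,w^{2g-1}}.$$

The height and track of a member $x$ are those of the part of $u(x)$ in segment $i$. A *left class* consists of the members of $X_{i-1}$ with a given $(i-1)$-prefix and a given track. A *right class* consists of the members of $X_{i-1}$ that agree in coordinates $2G_i+1,\dots,m-1$. The numbers of left and right classes are at most
$$\alpha=\frac{2eg\,2^g\Delta_{i-1}q^{G_i}}{s\,w^{2g-1}}\qquad\text{and}\qquad\beta=sq^{d-G_i-1},$$
respectively. Put $\theta_1=|P|/(20r\alpha)$ and $\theta_2=|P|/(20r\beta)$.

**Ignored members.** We ignore $x\in X_{i-1}$ if

- fewer than $\theta_1$ members of its left class are at least as high as $x$, or
- fewer than $\theta_2$ members of its right class have last coordinate at least that of $x$.

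The first rule applies to fewer than $\theta_1$ members of each left class, as one sees by considering a lowest such member. Likewise, the second applies to fewer than $\theta_2$ members of each right class. This round therefore ignores at most $\alpha\theta_1+\beta\theta_2=|P|/(10r)$ members.

**Exposed members.** We declare a non-ignored $x$ exposed if at least $\theta_1$ members of its left class are strictly higher. Choose one of them as the first parent. As the second parent, choose a member of the right class of $x$ whose last coordinate is at least that of $x$. Cut directly after block $G_i$, and flip no bit.

The offspring lies in $Z$. Its objective values equal those of $x$ before segment $i$, are larger within segment $i$, and are at least as large afterwards. So it dominates $x$. This event has probability at least
$$\frac{\theta_1\theta_2}{|P|^2}\cdot\frac1{4(n+1)}=\frac1{1600\,r^2\alpha\beta\,(n+1)}\ge\frac1\Lambda .$$
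Here we used $\alpha\beta=2eg2^g\Delta_{i-1}U/(sw^{2g-1})$, together with $n+1\le 2.5ds$, $r\le d$, $g\le d$ and $8000e<22000$.

**Remaining members.** All other members form $X_i$. Two members of $X_i$ in the same left class have the same height. Otherwise the lower one would be exposed, because the higher one is not ignored.

Fix an $(i-1)$-prefix, and consider the values $y\in D^g$ that members of $X_i$ with this prefix take on segment $i$. Subtract $w$ times the height of $y$ from every coordinate of $y$. This map is injective on the values under consideration, since equal images imply equal tracks and hence equal heights. Its image consists of points of $D^g$ with some coordinate below $w$. There are at most
$$2g\cdot ws\cdot q^{g-1}=\delta_iq^g$$
such points. This proves the prefix bound for $X_i$.

Take $X_r$ as the core. The members of an antichain differ in their first $m-1$ coordinates. Hence an antichain in $X_r$ has size at most $\Delta_rq^{G_r}\cdot sq^{d-G_r-1}=\Delta_rU$. ∎

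For an integer $\gamma\ge2$, define
$$U_\gamma=U\cdot\Big(\frac{16\gamma}{k+1}\Big)^{\gamma-1}.$$

**Corollary 9.** *The following are thinning pairs, and both satisfy $E\ge V/2$.*

1. *For $d\ge2$ and a positive integer $w$ with $2w^2\le k+1$:*
$$E=w\,2^{d-1}s^d,\qquad\Lambda=44000\,d^4U/w.$$
2. *For $\gamma\ge2$ with $\gamma^2\le d$ and $2\gamma\le k+1$:*
$$E=U_\gamma\Big(\frac2{k+1}\Big)^{d-\gamma^2},\qquad\Lambda=44000\,d^4U_\gamma.$$

*Proof.* (1) Use $d-1$ segments of one block each, with $w_1=w$ and $w_i=1$ for $i\ge2$. Then $\Delta_{i-1}\le\delta_1\le1/w$ for $i\ge2$, and $\Delta_r=w(2/(k+1))^{d-1}$.

(2) Let $w=\lfloor\sqrt{(k+1)/(2\gamma)}\rfloor\ge1$. For $i\le2\gamma-2$, take $g_i=\gamma-\lfloor i/2\rfloor$ and $w_i=w$. These segments use
$$\gamma(2\gamma-2)-(\gamma-1)^2=\gamma^2-1$$
blocks, and they satisfy $\delta_i\le1/w$ and $2g_i+i\ge2\gamma$. Append $d-\gamma^2$ segments with $g_i=w_i=1$. For every segment $i$, we obtain
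$$\frac{\Delta_{i-1}}{w_i^{2g_i-1}}\le w^{-(2\gamma-2)},\qquad\text{and also}\qquad\Delta_r\le w^{-(2\gamma-2)}\Big(\frac2{k+1}\Big)^{d-\gamma^2}.$$
The claim follows from $g_i\le\gamma$ and $w^2\ge(k+1)/(8\gamma)$.

In both cases, $E\ge U(2/(k+1))^{d-1}=(2s)^d/2\ge V/2$. ∎

## 4. Runtime Analyses of NSGA-III and GSEMO with One-Point Crossover

The results of this section hold for uniform random initialization. They also hold for every initial population that contains a point of nonzero fitness.

### 4.1. Analysis of NSGA-III

**Theorem 10.** *Let $\mu\ge(4n/(5m)+1)^{m-1}$. The expected number of generations until NSGA-III finds the Pareto set of $m$-$\mathrm{RR_{MO}}$ is*
$$O(n\log n)\qquad\text{for every } m\ge6.$$
*It is $O(n\log n+n^5\log(n)/\mu)$ for $m=4$, and $O(n\log n+n^4/\mu)$ for $m=2$.*

**Theorem 11.** *There is a constant $C=C(p_c)$ with the following property. Let $m\le\sqrt n$, let $\gamma\ge2$ be an integer, and let*
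$$\mu\ge Cm^4U_\gamma\ln n.$$
*If $\gamma^2\le m/2-2$, then NSGA-III finds the Pareto set of $m$-$\mathrm{RR_{MO}}$ in $O(n\log n)$ expected generations. If only $\gamma^2\le m/2$, it does so in $O(n^3)$ expected generations.*

For constant $m$, we have $U_\gamma=\Theta(n^{m-\gamma})$. In general, $m\le\sqrt n$ gives $16\gamma/(k+1)=O(n^{-1/4})$. By Lemma 6(5), the choice $\gamma=\lfloor\sqrt{m/2-2}\rfloor$ for $m\ge12$ thus permits populations smaller than the largest antichain by a factor $n^{\Omega(\sqrt m)}$.

We prove both theorems through two lemmas. The first derives fairness from a thinning pair.

**Lemma 12.** *Let $(E,\Lambda)$ be a thinning pair with $E\ge V/2$, and let*
$$\mu\ge\max\{10E,\ 10\Lambda\ln(n)/p_c\},\qquad H=\lfloor\mu/(10E)\rfloor.$$
*Then $1\le H\le\mu/V$. Conditional on any history, each generation is $H$-fair with probability at least $1-n^{-4}$.*

*Proof.* Fix $P_t$, and divide $P_t\cap Z$ as in Definition 7. An exposed member is dominated by no offspring with probability at most $(1-p_c/\Lambda)^{\mu/2}\le n^{-5}$. By Markov's inequality, with probability at least $1-10n^{-5}$, at most $\mu/10$ exposed members belong to $F_t^1$.

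Every point of $Z$ has exactly $3kd$ ones. Given a string before mutation, its offspring can therefore lie in $Z$ only if the number of flipped bits has a prescribed parity. This has probability at most
$$\frac{1+(1-2/n)^n}{2}\le\frac{1+e^{-2}}2<0.6.$$
The mutations are independent. By Hoeffding's inequality, at most $0.7\mu$ offspring lie in $Z$ with probability at least $1-e^{-\mu/50}$. Since $\mu\ge5V\ge2n$, both events hold with probability at least $1-n^{-4}$. Assume that they do.

If $F_t^1\not\subseteq Z$, then Lemma 6(1) and (4) give $\Sigma_H\le VH\le\mu$. Otherwise, the core members in $F_t^1$ have at most $E$ distinct fitness vectors. Every other member of $F_t^1$ is ignored, exposed, or an offspring in $Z$. Hence
$$\Sigma_H\le EH+0.1\mu+0.1\mu+0.7\mu\le\mu.$$
In both cases, Lemma 3(1) applies. ∎

The second lemma derives a runtime bound from fairness.

**Lemma 13.** *Let $H$ be an integer with $1\le H\le\mu/V$. Suppose that, conditional on any history, each generation is $H$-fair with probability at least $1-n^{-4}$. Suppose also that $m\le\sqrt n$ or $\mu\ge S$. Then the expected runtime is $O(n\log n+n^3/H)$ generations.*

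*Proof.* Put $\tau=\log n+n^2/H$. An *interruption* is a generation that increases the stage or is not $H$-fair. By Lemmas 3 and 6(4), a generation can fail to be $H$-fair only if $F_t^1\subseteq Z$.

We repeatedly use the following estimate, which we call a *step*. Let $v$ be a fitness vector in the population, and designate for each string of fitness $v$ a successor at Hamming distance at most two. Then within $O(\tau)$ expected generations, a successor is created, $v$ is dominated, or an interruption occurs.

To see this, put $h=\min\{H,n^2\}$. Lemma 4 yields $h$ copies of $v$ in $O(\log n)$ expected generations. From then on, a trial creates a successor with probability at least $(1-p_c)h/(4\mu n^2)$. A generation therefore does so with probability $\Omega(h/n^2)$.

**Claim 14.** *Let $\ell\in\{0,d\}$, and let the population be in stage $\ell$ and contain a point of $N_\ell$. Within $O(n\tau)$ expected generations, it contains all of $N_\ell$ or an interruption occurs.*

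*Proof of Claim.* By Lemma 6(2), no point of $N_\ell$ is lost before an interruption. Define the distance between two points of $N_\ell$ as the sum of the absolute differences of their offsets. It is at most $2kd<n$, and changing one offset by one takes two bit flips.

Fix a target in $N_\ell$ that is not yet present. By the step estimate and Markov's inequality, a window of $O(\tau)$ generations reduces its distance from the population, or contains an interruption, with probability at least $1/2$. The probability that $4n$ windows yield neither the target nor an interruption is at most
$$\Pr(\mathrm{Bin}(4n,1/2)<n)\le e^{-n/2}.$$
There are at most $s^d\le e^{2kd}=e^{0.4n}$ targets. A union bound, with repetition in case of failure, proves the claim. ∎

The next claim combines two crossover constructions from [7]. For $\ell<d$, a *line* in $N_\ell$ is obtained by fixing $x\in N_\ell$ and $j\notin K(x)$, and replacing $x^j$ by each of the $s$ strings in $B$. An ordered pair of points of $N_\ell$ is *good* if some cutting point produces a point of $N_{\ell+1}$.

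**Claim 15.** *For every line in $N_\ell$ and every $y\in N_\ell$, some point $z$ of the line makes $(y,z)$ or $(z,y)$ good.*

*Proof of Claim.* Suppose first that $K(y)=K(x)$. Choose $z$ so that the offsets of $y^j$ and $z^j$ are $a$ and $a+k$ in some order. Put the parent with offset $a$ first, and cut after position $a+2k$ of block $j$. This block becomes $0^a1^{4k}0^{k-a}$, and all other blocks keep their type.

Otherwise, take any $z$ on the line. Let $i$ be the smallest index in the symmetric difference of $K(y)$ and $K(z)$. Put the parent whose block $i$ lies in $A$ first, and cut after block $i$. The offspring has one more block in $A$ than the second parent. ∎

We divide the run into phases, some of which may be skipped.

**Phase 1: Obtain nonzero fitness.** This concerns only random initialization. Every string other than $0^n$ with at most $3k$ ones per block has nonzero fitness. A random string is of this kind with probability at least $2^{-d}-2^{-n}\ge2^{-d-1}$. For $d\ge2$,
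$$\mu2^{-d-1}\ge\tfrac12(1+1.5k)^d\ge\tfrac12\tbinom d2(1.5k)^2=\Omega(n^2).$$
For $d=1$, a random string has fitness zero with probability $e^{-\Omega(n)}$, and $\mu=\Omega(n)$. In both cases, the whole initial population has fitness zero with probability $e^{-\Omega(n^2)}$. Mutation creates any given string with probability at least $n^{-n}$. So this phase has expected length $o(1)$.

**Phase 2: Leave stage $-1$.** A vector of maximum objective sum is non-dominated, so this maximum does not decrease before an interruption. By Lemma 6(3), one step increases it or ends in an interruption. The sum is below $8kd<2n$, and every interruption in this phase increases the stage. The phase takes $O(n\tau)$ expected generations.

**Phase 3: Find all of $N_0$, or leave stage $0$.** Start from any population in stage $0$. The argument of Phase 2 yields a point of $N_0$ or an interruption within $O(n\tau)$ expected generations. Claim 14 then yields all of $N_0$ or an interruption within the same bound.

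By Markov's inequality, a period of $O(n\tau)$ generations therefore completes the phase, or contains a generation that is not $H$-fair, with probability at least $1/2$. The latter event has probability $O(n\tau\cdot n^{-4})=O(1/n)$. Hence the period completes the phase with probability at least $1/3$. After a failure, the population is still in stage $0$, so the argument can be repeated. The expected length of the phase is $O(n\tau)$.

**Phase $4+\ell$, for $0\le\ell<d$: Leave stage $\ell$.** Until the phase ends, $F_t^1=R_t\cap N_\ell$, and every generation is $H'$-fair for $H'=\lfloor\mu/V\rfloor\ge H$. For $\ell=0$, this follows inductively from $N_0\subseteq P_t$ and Lemma 6(3). We show that the expected length of the phase is $O(k\tau)$.

*Case 1: $H'\ge n^k$.* By Lemma 4, a point of $N_\ell$ has $n^k$ copies after $O(k\log n)$ expected generations. Flipping $k$ suitable zeros turns one of its blocks from $B$ into a block from $A$. This now happens with constant probability per generation.

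*Case 2: $H'<n^k$.* Then $\mu<Vn^k$, and we claim that $\log\mu=O(k\log n)$. If $m\le\sqrt n$, this follows from $d\le2k$ and $\log V\le d\log n$. Otherwise $d\ge3$ and $\mu\ge S$. Since $3k+2\le s^{3/2}$, we then have $V^{1.1}\le s^{1.65d}\le S\le\mu$, and therefore $\mu^{1/11}<n^k$.

Let $h=\min\{H,n\}$. We wait for three events in turn, each of which persists until the phase ends.

1. The population contains a whole line. This takes at most $2k$ steps.
2. Every point of this line has at least $h$ copies. This takes $O(k\log n)$ expected generations, by $s$ applications of Lemma 4.
3. The whole population lies in $N_\ell$. This takes $O(\log\mu)$ expected generations, by Lemma 4 with $Y=N_\ell$ and threshold $\mu$.

By Claim 15, there are now at least $\mu h/2$ good ordered pairs of members. A trial creates a point of $N_{\ell+1}$ with probability at least $p_ch/(8\mu(n+1))$. The remaining expected time is $O(n/h)=O(\tau)$.

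Together, these $d$ phases take $O(dk\tau)=O(n\tau)$ expected generations.

**Phase $4+d$: Cover the Pareto set.** No interruption is possible in stage $d$. Claim 14 gives the bound $O(n\tau)$, which completes the proof. ∎

*Proof of Theorem 10.* We apply Lemma 13 with a suitable $H$.

If $d=1$, then $U=V=s$, and every generation is $\lfloor\mu/s\rfloor$-fair. This gives the bound for $m=2$.

If $d>5\log n$, then $\mu/U\ge(3/2)^{d-1}\ge n^2$ and $\mu/V\ge s^{d/2-1}\ge n^2$. So every generation is $n^2$-fair.

Now let $2\le d\le5\log n$. Use Corollary 9(1) with $w=\lceil440000\,d^4\ln(n)/p_c\rceil$. The condition $2w^2\le k+1$ holds because $k\ge n/(25\log n)$. Moreover,
$$\frac{10\Lambda\ln n}{p_c}\le U\le\mu\qquad\text{and}\qquad\frac{\mu}{10E}\ge\frac{(s/2)^{d-1}}{10w}\ge1.$$
Lemma 12 therefore applies. It gives $H=\Omega(\mu/(n^2\log n))$ for $d=2$, $H=\Omega(n^2/\log n)$ for $d=3$, and $H\ge n^2$ for $d\ge4$. ∎

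*Proof of Theorem 11.* Since $m\le\sqrt n$, we have $2\gamma\le k+1$. For large $C$, the pair from Corollary 9(2) satisfies the assumptions of Lemma 12. Lemma 13 then gives $O(n^3)$ generations. If $\gamma^2\le d-2$, then
$$\frac\mu{10E}\ge\frac{Cm^4(k+1)^2}{40}\ge n^2.$$
Thus $H\ge n^2$, and Lemma 13 gives $O(n\log n)$ generations. ∎

### 4.2. Analysis of GSEMO

For GSEMO, a thinning pair gives the population size a negative drift whenever it is large.

**Theorem 16.** *Let $8\le m\le\sqrt n$ and $\gamma=\lfloor\sqrt{m/2}\rfloor$. GSEMO finds the Pareto set of $m$-$\mathrm{RR_{MO}}$ in $O(m^4n^3U_\gamma)$ expected fitness evaluations. For constant $m$, this is $O(n^{m+3-\gamma})$.*

*Proof.* Take $(E,\Lambda)$ from Corollary 9(2), and put $J=3(E+\Lambda/p_c)$. Then $V\le J=O(m^4U_\gamma)$. The population is always an antichain within one stage, and each new stage is entered with a single point. A fitness vector disappears only when it is dominated.

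**Stage $-2$.** The single member is replaced by its mutant in every iteration. After $\lceil n\ln n\rceil$ successive mutations of any string, the bits are independent, and each takes either value with probability at least $(1-n^{-2})/2$. Every string then has probability at least $2^{-n-1}$. By the estimate in Phase 1 above, the stage is left after $O(2^dn\log n)=O(n^3J)$ expected iterations.

**Stage $0$, until $N_0$ is covered or the stage increases.** Call an iteration *light* if $|P_t|\le J$, and *heavy* otherwise. A light iteration performs a prescribed change of at most two bits on a prescribed member with probability $\Omega(1/(n^2J))$. Heavy iterations cannot decrease the maximum objective sum or remove points of $N_0$. The arguments of Phase 2 and Claim 14 therefore apply with $O(n^2J)$ light iterations per step. The expected number of light iterations is $O(n^3J)$.

In a heavy iteration, the core has at most $E$ members, since $P_t$ is an antichain. So at least $0.9|P_t|-E\ge2\Lambda/p_c$ members are exposed. Each of them is removed with probability at least $p_c/\Lambda$, and at most one point is added. The expected change of $|P_t|$ is thus at most $-1$ in a heavy iteration and at most $1$ in a light one.

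The population size starts at $1$ and never falls below $1$. Sum the expected changes up to the end of this part of the run, truncated at a finite time, and let that time tend to infinity. This shows that the expected number of heavy iterations is at most the expected number of light ones.

**The rest of the run.** At all other times, $|P_t|\le V$, so a step takes $O(n^2V)$ expected iterations. Leaving stage $-1$ takes $O(n)$ steps. In each stage $0\le\ell<d$, we now have $P_t\subseteq N_\ell$, and at most $2k$ steps create a line. Claim 15 then provides at least $|P_t|/2$ good pairs, so the stage is left after $O(nV)$ further expected iterations. Finally, the proof of Claim 14 covers $N_d$ in $O(n^3V)$ expected iterations. The total is $O(n^3J)$. ∎

## 5. Difficulty of Covering the Pareto Front

The following result shows that crossover cannot speed up the final phase beyond the bounds above.

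**Theorem 17.** *Let $(k+1)^d\le\mu\le n^{k/4}$. There is an initial population of Pareto-optimal points from which NSGA-III needs*
$$\Omega\big(k\log n+k^2n^2/\mu\big)$$
*expected generations to find the Pareto set of $m$-$\mathrm{RR_{MO}}$.*

*Proof.* Let $W=(k+1)^d=|N_d|$. For $x\in N_d$, let $a(x)$ be the offset of its first block. Distribute $P_0$ as evenly as possible over the points with $a(x)\le k/2$. There are at least $W/2$ of them, so each has at most $h=\lceil2\mu/W\rceil\le3\mu/W$ copies. By Lemma 3(2) and induction, every $P_t$ lies in $N_d$ and contains at most $h$ copies of each point.

Consider two parents whose larger first offset is $a$, and let $1\le i\le k-a$. Both parents have ones at positions $a+1,\dots,a+i$ and zeros at positions $a+4k+1,\dots,a+4k+i$. Crossover preserves these bits, whereas a block from $A$ with offset $a+i$ has the opposite value at all of them. Hence each offspring $z$ of these parents satisfies
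$$\Pr(z\in N_d\text{ and }a(z)=a+i)\le n^{-2i}.\tag{1}$$

Let $\Phi_t=\sum_{x\in P_t}n^{a(x)}$. By (1), the expected contribution of such an offspring to $\Phi_{t+1}$ is at most $n^a\sum_{i\ge0}n^{-i}\le2n^a$. Averaged over the two parents, this is at most $4\Phi_t/\mu$. Thus
$$\mathbb E\Phi_t\le5^t\Phi_0\le5^tn^{3k/4}.$$
Covering $N_d$ requires a point with $a(x)=k$, and hence $\Phi_t\ge n^k$. By Markov's inequality and a union bound, this happens within $t$ generations with probability at most $\frac54\,5^tn^{-k/4}$. This proves the bound $\Omega(k\log n)$.

For the second term, note that each value of the first offset is carried by at most $3\mu/(k+1)$ members. The larger first offset of two parents therefore equals any given value with probability at most $6/(k+1)$. By (1), the largest first offset found so far increases in one generation by at most
$$\mu\cdot\frac6{k+1}\sum_{i\ge1}\sum_{j\ge0}i\,n^{-2(i+j)}=O\Big(\frac\mu{kn^2}\Big)$$
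in expectation. It must increase by at least $k/2$. By the additive drift theorem [4], the expected time is at least this distance divided by the bound on the expected progress, which is $\Omega(k^2n^2/\mu)$. ∎

Consequently, for constant $m\ge6$ and $S\le\mu\le n^{k/4}$, the worst expected runtime over initial populations containing a point of nonzero fitness is $\Theta(n\log n)$ generations. The same holds for the smaller populations of Theorem 11 with $\gamma^2\le m/2-2$. For $m=2$, it is $\Theta(n\log n+n^4/\mu)$.

## 6. Conclusions

On $m$-$\mathrm{RR_{MO}}$, one-point crossover limits the number of incomparable solutions that compete for places in the population. For $m\ge6$, this reduces the runtime guarantee of NSGA-III from $O(n^3)$ to $O(n\log n)$ generations. For large constant $m$, it also lowers the exponent of the number of evaluations by about $\sqrt{m/2}$, for both NSGA-III and GSEMO. The lower bounds of [7] without crossover place no lower limit on $\mu$, so the exponential separation extends to the smaller populations.

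Our populations are still much larger than the Pareto set, which has $(k+1)^{m/2}$ points, and it is open whether a population of that order suffices. Also open are a matching lower bound under random initialization, the exact runtime for $m=4$, and analogous results for the uniform-crossover function of [7].
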